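\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assume}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\sm}{\mathbb{S}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\|\,#2)}
\newcommand{\HgSq}[2]{\mathrm{d}_H^2(#1,#2)}

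\title{Three Effective Sample Sizes for Learning Transformers\\ from Many Trajectories}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a sequence model is fit to $m$ independent trajectories of length $T$, the benchmark for parameter recovery is an effective sample size of $mT$. The Hellinger localization framework of Shekhtman, Zhou, Ziemann, Matni and Tu nearly attains this benchmark for several models, including one layer of linear attention. It leaves open what happens for multi-layer softmax transformers.

We show that these models have three effective sample sizes: $mT$, $m\log T$ and $m$. The result covers analytic transformers of any fixed depth and width, with or without rotary positional encodings, whenever the generating model is \emph{diffusive}, meaning that its token counts satisfy a Hoeffding inequality. We characterize this regime exactly; it contains every transformer sampled at a high enough temperature. Our main theorem determines the trajectory Hellinger distance up to constants, uniformly in $T$ and over the whole parameter set, with no identifiability assumption. Maximum likelihood then recovers a limiting bigram model with squared error $1/(mT)$, the linear response to the context with squared error $1/(m\log T)$, and the predictions on all prompts with squared error $1/m$. These rates are sharp, and they need only a constant number of trajectories. For a vocabulary of size $K$, at most $K(K-1)$ eigenvalues of the Fisher information grow faster than $\log T$. Already for one softmax head, the minimax rate is $1/m$ however long the trajectories are.
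\end{abstract}

\section{Introduction}

Sequence models are trained on many independent sequences, each of which is internally dependent. A basic question about this \emph{multi-trajectory} setting is how much a long trajectory is worth. Given $m$ trajectories of length $T$, is the model recovered as if from $m$ observations, or from $mT$?

For linear dynamical systems the answer is $mT$~\cite{tu}. Shekhtman, Zhou, Ziemann, Matni and Tu~\cite{source} extend this answer to maximum likelihood estimation (MLE) by \emph{Hellinger localization}. They bound the Hellinger distance between trajectory laws and then compare it with the quadratic form given by the Fisher information. Their method yields the sample size $mT$ when the information grows linearly in $T$ in every direction, which they expect to be the generic case. They verify linear growth for one layer of linear attention in which only the key-query matrix is unknown. They regard multi-layer transformers, the models that motivate the question, as out of reach. Such models have non-concave likelihoods, are not identifiable, and depend on the entire past.

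In this work we carry out the localization for transformers of arbitrary fixed depth, and find that linear growth is confined to a small number of directions. On a long context whose token frequencies are near a vector $\pi$, a transformer is close to a bigram model with logits $F_\theta$. The first correction is linear in iterated averages of the context, with coefficients $B_\theta$ that we call the \emph{linear response}. Let $D(\theta,\theta_\star)$ be the largest difference between the logits of two transformers over all prompts. If the token counts generated by $\theta_\star$ have sub-Gaussian fluctuations of the usual square-root size, we prove that for every $\theta$ and every $T$ above a constant,
\begin{equation}\label{eq:intro}
\HgSq{p_\theta}{p_{\theta_\star}}\asymp\min\Big\{1,\;T\norm{F_\theta-F_{\theta_\star}}^2+\log T\,\norm{B_\theta-B_{\theta_\star}}^2+D(\theta,\theta_\star)^2\Big\}.
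\end{equation}
We also prove that the MLE makes the sum on the right $O(1/m)$. Thus every token contributes to learning the bigram model, and every doubling of the length contributes a constant amount to learning the linear response. In all remaining directions, a trajectory of any length is worth a bounded number of observations.

This has several consequences. For a vocabulary of size $K$, at most $K(K-1)$ parameter directions are learned at the rate $1/(mT)$, whatever the size of the network. Without positional encodings, at most $LK(K-1)^2$ further directions have unbounded information, where $L$ is the depth; the width does not enter. For a single softmax head with three parameters, all three rates occur. In that example we also show that no estimator satisfies a Fisher-weighted guarantee of the type proved in~\cite{source} when $\mathrm{polylog}(T)\ll m\ll T/\mathrm{polylog}(T)$, although the guarantee in the nonlinear distance~\eqref{eq:intro} holds from a constant $m$ onward.

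The proof has three main parts. The first is a deterministic expansion of a deep transformer on long contexts, whose remainder is square-summable along typical trajectories. The second shows that the fluctuations of the generated text excite every coefficient of the linear response. The third represents the model as a subset of a linear model in a Hilbert space. This avoids covering arguments, whose factor of $\log T$ would erase the middle term of~\eqref{eq:intro}. The results are sharp in $m$ and $T$, but the constants depend on the architecture and on $\theta_\star$ and are not explicit.

\paragraph{Paper organization.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:framework} defines the model, states the main results and proves the main theorem. Section~\ref{sec:cases} gives two case studies, and Section~\ref{sec:conclusion} lists open problems. The supporting results are proved in the appendices.

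\section{Related Work}\label{sec:related}

We begin with multi-trajectory learning. Rates that use all $mT$ observations are known for least squares~\cite{tu,ziemann,zhoutu}, and our starting point~\cite{source} obtains them for several other likelihoods. Bounds on the trajectory Hellinger error of autoregressive models appear in~\cite{foster,doronarad}. These control prediction along the generated text. Our concern is what such control implies about the model itself, including its behavior on other prompts.

For attention, the closest work besides~\cite{source} is that of Ildiz et al.~\cite{ildiz}. They identify one softmax layer with a Markov chain reweighted by token frequencies, prove recovery bounds from independent prompts, and study consistency along one trajectory. In their setting, recovery can fail because the text collapses onto a few tokens. In ours, every token has probability bounded below at every step, and information is lost because the context averages converge. Limits of attention on long contexts are studied in, for example,~\cite{bruno,duerinckx,blumer}. We need an expansion that holds for every string and every parameter, since we evaluate one transformer on text generated by another.

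Processes driven by their own empirical frequencies are classical in the theory of urns and reinforcement~\cite{pemantle}, as is the threshold $1/2$ that appears in Theorem~\ref{thm:criterion}~\cite{janson}. Logarithmic growth of information is also known in a special case. Bercu and Laulin~\cite{bercu} prove local asymptotic normality at rate $\sqrt{\log T}$ for the memory parameter of the diffusive elephant random walk. That model has one parameter and is linear in the frequency, and it is the prototype for the middle term of~\eqref{eq:intro}. We know of no earlier result that determines the growth of information for multi-layer transformers.

Two of our tools are standard. We bound the Hellinger distance from below by the Hellinger-process argument of~\cite{jacod}. We handle non-identifiability by a form of Cartan's division theorem with bounds~\cite{gunning}. Short proofs of both are included.

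\section{Problem Setup and General Framework}\label{sec:framework}

\paragraph{Notation.}
We write $\norm{\cdot}$ for Euclidean, Frobenius and Hilbert space norms, and $e_y$ for the basis vectors of $\R^K$. The space $\bbC^K_0$ consists of the vectors in $\bbC^K$ whose entries sum to zero. For $f\in\R^{K-1}$, $\sm(f)$ is the softmax of $(f,0)$. For a random vector $X$, $\norm{X}_{\psi_1}$ and $\norm{X}_{\psi_2}$ are the sub-exponential and sub-Gaussian norms of $\norm X$. We set $\HgSq{p}{q}=\sum(\sqrt p-\sqrt q)^2$. The constants $c,C>0$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, may depend on the model and on $\theta_\star$. They never depend on $m$, $T$, $t$, $\delta$, $\theta$ or the token string.

\subsection{Autoregressive Transformers}

Fix a vocabulary $[K]$ with $K\ge2$, a depth $L$, rotary frequencies $\omega\in\R^q$ and a compact parameter set $\Theta\subset\R^p$. On a string $z_{1:t}$, the hidden states are $x_t^0=E_\theta(z_t)$ and, for $1\le l\le L$,
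\begin{equation}\label{eq:model}
a_t^l=\frac1t\sum_{s=1}^t\kappa^l_\theta\big(x_t^{l-1},x_s^{l-1},(t-s)\omega\big),\qquad x_t^l=\Phi^l_\theta\big(x_t^{l-1},a_t^l\big).
\end{equation}
The logits are $f_\theta(z_{1:t})=x_t^L\in\R^{K-1}$. The first token has a fixed law with full support, and $z_{t+1}\sim\sm(f_\theta(z_{1:t}))$. Let $p_\theta$ be the law of $z_{1:T}$ and $\calI_T(\theta)$ its Fisher information. We observe $m$ independent trajectories from $p_\star=p_{\theta_\star}$, where $\theta_\star\in\Theta$. The estimator $\hat\theta$ is any maximizer of the likelihood over $\Theta$.

Let $\Gamma=\{\langle k,\omega\rangle\bmod 2\pi:k\in\mathbb Z^q\}$. For $\nu\in\Gamma$, let $|\nu|$ be the least $\norm k_1$ among the vectors $k$ that represent $\nu$. Without positional encodings, $\omega=0$ and $\Gamma=\{0\}$. The following assumption is in force throughout.

\begin{assume}\label{ass}
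\begin{enumerate}[label=(\alph*)]
\item There are compact convex sets $\mathsf X_l,\mathsf A_l$ such that the maps
\[
E:\Theta\times[K]\to\mathsf X_0,\quad \kappa^l:\Theta\times\mathsf X_{l-1}^2\times(\R/2\pi\mathbb Z)^q\to\mathsf A_l,\quad\Phi^l:\Theta\times\mathsf X_{l-1}\times\mathsf A_l\to\mathsf X_l
\]
are real analytic on neighborhoods of their domains.
\item There is $n\ge0$ such that, with $w(\nu):=(1+|\nu|)^n$, we have $|1-e^{i\nu}|\gtrsim1/w(\nu)$ for all $\nu\in\Gamma\setminus\{0\}$.
\end{enumerate}
\end{assume}

For multi-head softmax attention, $\kappa^l$ lists the pair $(e^{\mathrm{score}}\cdot\mathrm{value},\,e^{\mathrm{score}})$ for each head. The map $\Phi^l$ forms the ratios and applies the rest of the block. Condition (a) therefore allows rotary encodings~\cite{su}, residual connections, layer normalization with a positive stabilizer, and analytic activations such as GELU and SiLU. All weights may be unknown. Condition (b) holds for $\omega=0$ and for almost every $\omega$. It also holds for algebraic $\omega$, which includes the usual rotary frequencies, by Liouville's inequality and Mahler's transcendence measure for the number $\pi$~\cite{mahler}.

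\subsection{Long Contexts and the Diffusive Regime}

From now on $\pi$ denotes a probability vector on $[K]$. Put $\xi_s=e_{z_s}-\pi$. For an integer interval $I$ and $\nu\in\Gamma$, define
\[
\Xi_I(\nu)=\sum_{s\in I}e^{-i\nu s}\xi_s,\qquad N_t=\max\Big\{1,\ \sup_{I\subseteq[1,t],\,\nu\in\Gamma}\frac{\norm{\Xi_I(\nu)}^2}{|I|}\Big\},\qquad\e_t=\sqrt{N_t/t}.
\]
The number $\e_t$ measures how far the context is from having evenly spread frequencies $\pi$. Define the iterated averages
\[
V_t^{\nu,0}=e^{-i\nu t}\xi_t,\qquad V_t^{\nu,j}=\frac1t\sum_{s\le t}V_s^{\nu,j-1},\qquad U_t^{\nu,j}=e^{i\nu t}V_t^{\nu,j}.
\]
Since $N_t$ is nondecreasing, $\e_s\le\e_t\sqrt{t/s}$ for $s\le t$. Together with $\norm{\xi_s}^2\le 2$, this gives
\begin{equation}\label{eq:basic}
\frac1t\le\e_t^2\le2,\qquad\norm{V_t^{\nu,j}}\lesssim\e_t\quad(1\le j\le L+1),\qquad\frac1t\sum_{s\le t}\e_s^{4/3}\lesssim\e_t^{4/3}.
\end{equation}

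\begin{prop}[Long-context expansion]\label{prop:expansion}
There are a bounded open set $\calU\subset\bbC^p$ containing $\Theta$ and a number $\gamma>0$ such that, for every $\pi$, every string and every $\theta\in\calU$,
\begin{equation}\label{eq:expansion}
f_\theta(z_{1:t})=F_\theta(z_t)+\sum_{\nu\in\Gamma}\sum_{j=1}^LB_\theta^{\nu,j}(z_t)\,U_t^{\nu,j}+R_\theta(z_{1:t}).
\end{equation}
Here $F_\theta(y)\in\bbC^{K-1}$, each $B_\theta^{\nu,j}(y):\bbC^K_0\to\bbC^{K-1}$ is linear, all terms are holomorphic in $\theta$, and
\[
\norm{F_\theta(y)}\lesssim1,\qquad\norm{B_\theta^{\nu,j}(y)}\lesssim e^{-\gamma|\nu|},\qquad\norm{R_\theta(z_{1:t})}\lesssim\e_t^{4/3},
\]
uniformly in $\pi$. For $\theta\in\Theta$, $F_\theta$ is real and depends continuously on $\pi$.
\end{prop}

The bigram logits $F_\theta$ and the linear response $B_\theta$ are constructed layer by layer in Appendix~\ref{app:expansion}. Our only condition on the generating model is the following.

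\begin{defn}[Diffusive law]\label{def:diffusive}
A law on $[K]^{\mathbb N}$ is \emph{diffusive around $\pi$} if there is $\sigma<\infty$ such that $\norm{\Xi_I(\nu)}_{\psi_2}\le\sigma\sqrt{|I|}$ for all intervals $I$ and all $\nu\in\Gamma$. A parameter is diffusive if the infinite sequence it generates is.
\end{defn}

Without positional encodings, this is Hoeffding's inequality for token counts. To see which transformers satisfy it, let $P$ be the stochastic matrix with rows $\sm(F_{\theta_\star}(y))$, and let $J(y)$ be the Jacobian of $\sm$ at $F_{\theta_\star}(y)$. The entries of $P$ are bounded below, so $P^\T$ is a strict $\ell_1$ contraction on $\bbC_0^K$. On that space we can therefore define the uniformly bounded operators
\[
G_\nu=(e^{i\nu}-P^\T)^{-1},\qquad A^{\nu,j}=G_\nu\sum_y\pi_yJ(y)B_{\theta_\star}^{\nu,j}(y).
\]
Let $\alpha$ be the supremum of $\operatorname{Re}\lambda$ over all $\nu\in\Gamma$ and all roots $\lambda$ of $\det(\lambda^L-\sum_{j=1}^L\lambda^{L-j}A^{\nu,j})=0$.

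\begin{thm}[The diffusive regime]\label{thm:criterion}
\begin{enumerate}[label=\textbf{(\alph*).}]
\item The parameter $\theta_\star$ is diffusive around $\pi$ if and only if both of the following hold:
\begin{enumerate}[label=(\roman*)]
\item for every $\zeta>0$, the probability $\Pr(\e_t>\zeta)$ decays exponentially in $t$;
\item $\alpha<1/2$.
\end{enumerate}
\item There is $\beta_0>0$ such that, for all $\theta\in\Theta$ and $0<\beta\le\beta_0$, the model with logits $\beta f_\theta$ is diffusive.
\end{enumerate}
\end{thm}

Condition (i) is a law of large numbers. Condition (ii) limits how strongly the model reinforces its own fluctuations. The proof is in Appendix~\ref{app:criterion}.

\subsection{Main Results}

Let $\theta_\star$ be diffusive around $\pi$, and use this $\pi$ to define $F_\theta$ and $B_\theta$ for every $\theta$. Write $\Delta g=g_\theta-g_{\theta_\star}$ for any quantity $g$. The squared norms $\norm{\Delta F}^2$ and $\norm{\Delta B}^2$ are summed over all indices $y,\nu,j$. Define
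\[
D(\theta,\theta')=\sup_{t\ge1}\max_{z_{1:t}}\norm{f_\theta(z_{1:t})-f_{\theta'}(z_{1:t})},\qquad
d_T(\theta)^2=T\norm{\Delta F}^2+\log T\,\norm{\Delta B}^2+D(\theta,\theta_\star)^2.
\]

\begin{thm}[Three effective sample sizes]\label{thm:main}
There is an integer $n_0\ge2$, depending only on the model, such that the following hold for every diffusive $\theta_\star\in\Theta$ and every $T>n_0$.
\begin{enumerate}[label=\textbf{(\alph*).}]
\item For all $\theta\in\Theta$,
\[
\KL{p_\star}{p_\theta}\asymp d_T(\theta)^2,\qquad\HgSq{p_\star}{p_\theta}\asymp\min\{1,d_T(\theta)^2\}.
\]
\item If $\delta\in(0,1)$ and $m\ge C\log(2/\delta)$, then with probability at least $1-\delta$,
\[
\norm{F_{\hat\theta}-F_{\theta_\star}}^2\lesssim\frac{\log(2/\delta)}{mT},\qquad
\norm{B_{\hat\theta}-B_{\theta_\star}}^2\lesssim\frac{\log(2/\delta)}{m\log T},\qquad
D(\hat\theta,\theta_\star)^2\lesssim\frac{\log(2/\delta)}{m}.
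\]
\item If $m\ge1$ and $d_T(\theta)^2\le c/m$, then $\norm{p_\theta^{\otimes m}-p_\star^{\otimes m}}_{\mathrm{TV}}\le1/10$.
\end{enumerate}
\end{thm}

Parts (b) and (c) express instance optimality. At constant confidence the MLE lies in the set $\{d_T^2\le C/m\}$, and no test reliably separates $\theta_\star$ from any point of $\{d_T^2\le c/m\}$. The other parameters $\theta$ need not be diffusive. The point $\theta_\star$ may lie on the boundary of $\Theta$ or at a singularity of the parameterization.

\begin{cor}[Spectrum of the Fisher information]\label{cor:fisher}
Let $\theta_\star$ be diffusive and interior to $\Theta$. Let $r_0,r_1,r_2$ be the ranks at $\theta_\star$ of the derivatives of $\theta\mapsto F_\theta$, $\theta\mapsto(F_\theta,B_\theta)$ and $\theta\mapsto f_\theta$. Then $r_0\le r_1\le r_2$, and for $T>n_0$ the eigenvalues of $\calI_T(\theta_\star)$, in decreasing order, satisfy
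\[
\lambda_k\asymp T\quad(k\le r_0),\qquad\lambda_k\asymp\log T\quad(r_0<k\le r_1),\qquad\lambda_k\asymp1\quad(r_1<k\le r_2).
\]
The remaining eigenvalues are zero. Moreover $r_0\le K(K-1)$, and $r_1-r_0\le LK(K-1)^2$ if $\omega=0$.
\end{cor}

\begin{rmk}[Linear attention]
In the attention model of~\cite{source}, the key-query matrix has at most $(K-1)^2$ entries, and their rank assumptions imply that the bigram logits determine it. This is the case $r_0=p$, in which the full budget $mT$ is available. It cannot occur when $r_2>K(K-1)$.
\end{rmk}

\begin{rmk}[Outside the diffusive regime]\label{rmk:outside}
The bound $K(K-1)$ needs only a law of large numbers. Suppose that $\e_t\to0$ in probability under $\theta_\star$. If $\partial_uF=0$ at $\theta_\star$, then Proposition~\ref{prop:expansion} and Cauchy's estimate give $\norm{\partial_uf(z_{1:t})}\lesssim\e_t\norm u$. Hence $u^\T\calI_T(\theta_\star)u\lesssim\norm u^2\sum_{t<T}\E\e_t^2$, and all but $K(K-1)$ eigenvalues are $o(T)$.
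\end{rmk}

\subsection{Localization in a Hilbert Space}

We first prove a localization result that applies to any autoregressive model with bounded logits. Put
\[
S_T(\theta)=\sum_{t<T}\norm{\Delta f(z_{1:t})}^2.
\]
Expectations are under $p_\star$ unless marked otherwise.

\begin{prop}\label{prop:hilbert}
Suppose there are a separable Hilbert space $\calH$, a map $v:\Theta\to\calH$, linear operators $\Psi_t:\calH\to\bbC^{K-1}$ depending on $z_{1:t}$, and a constant $\Lambda\ge1$ such that:
\begin{enumerate}[label=(\roman*)]
\item $\Delta f(z_{1:t})=\Psi_tv(\theta)$ for all $\theta\in\Theta$ and $t<T$;
\item $\norm{\Psi_t}_{\mathrm{HS}}\le\Lambda$, and $W:=\sum_{t<T}\norm{\Psi_t}_{\mathrm{HS}}^2$ satisfies $\norm W_{\psi_1}\le\Lambda$;
\item $\E S_T(\theta)\ge\norm{v(\theta)}^2/\Lambda$ for all $\theta\in\Theta$.
\end{enumerate}
Then $\KL{p_\star}{p_\theta}\asymp\E S_T(\theta)\asymp\norm{v(\theta)}^2$ and $\HgSq{p_\star}{p_\theta}\asymp\min\{1,\norm{v(\theta)}^2\}$. If $m\ge C\log(2/\delta)$, then $\norm{v(\hat\theta)}^2\lesssim\log(2/\delta)/m$ with probability at least $1-\delta$. The constants depend only on $\Lambda$, $K$ and the bound on the logits.
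\end{prop}

\begin{proof}
For bounded logits, the KL divergence and the squared Hellinger distance between $\sm(f)$ and $\sm(f')$ are both comparable to $\norm{f-f'}^2$. Also $S_T\le W\norm v^2$. The chain rule gives the claim about KL, and with it the upper bound on $\mathrm d_H^2$.

For the lower bound, let $h_t^2$ be the squared Hellinger distance between the two conditional laws of $z_{t+1}$. Put $Z=\sqrt{p_\theta/p_\star}$ and $\Pi=\prod_{t<T}(1-h_t^2/2)$. Successive conditioning gives $\E[Z/\Pi]=1$, and $\E Z^2=1$. By H\"older's inequality,
\[
\E Z\le(\E[Z/\Pi])^{1/2}(\E Z^2)^{1/4}(\E\Pi^2)^{1/4}\le(\E e^{-cS_T})^{1/4}.
\]
Hence $\mathrm d_H^2=2(1-\E Z)\ge\frac12\E[1-e^{-cS_T}]$. Since $\E S_T^2\lesssim\norm v^4\lesssim(\E S_T)^2$, the Paley--Zygmund inequality gives $\Pr(S_T\ge\norm v^2/(2\Lambda))\gtrsim1$. The lower bound follows.

For the MLE we use Bernstein's inequality in a separable Hilbert space~\cite[Theorem 3.3]{pinelis}. If martingale differences $X_j$ satisfy $\sum_j\E[\norm{X_j}^k\mid\mathcal F_{j-1}]\le k!\,Va^{k-2}/2$ almost surely for all $k\ge2$, then $\norm{\sum_jX_j}\lesssim\sqrt{V\log(2/\delta)}+a\log(2/\delta)$ with probability at least $1-\delta$.

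Index the trajectories by $n\le m$. The operator $\Sigma^{(n)}=\sum_t(\Psi_t^{(n)})^*\Psi_t^{(n)}$ has Hilbert--Schmidt norm at most $W^{(n)}$. So if $m\ge C\log(2/\delta)$, then with probability at least $1-\delta/2$,
\begin{equation}\label{eq:event}
\Big\|\frac1m\sum_n\Sigma^{(n)}-\E\Sigma^{(1)}\Big\|_{\mathrm{HS}}\le\frac1{2\Lambda},\qquad\sum_nW^{(n)}\le C_1m.
\end{equation}
On this event, (iii) gives $\sum_nS_T^{(n)}(\theta)\ge m\norm{v(\theta)}^2/(2\Lambda)$ for every $\theta$.

Let $\bar\eta_t$ consist of the first $K-1$ coordinates of $e_{z_{t+1}}-\sm(f_{\theta_\star}(z_{1:t}))$, and put $M=\sum_{n,t}(\Psi_t^{(n)})^*\bar\eta_t^{(n)}$. In lexicographic order this is a martingale whose increments have norm at most $\sqrt2\norm{\Psi^{(n)}_t}_{\mathrm{HS}}$. Stop it before the predictable sum of the $\norm{\Psi^{(n)}_t}^2_{\mathrm{HS}}$ exceeds $C_1m$, and apply Bernstein's inequality. We find that $\norm M^2\lesssim m\log(2/\delta)$ on the event~\eqref{eq:event}, except with probability $\delta/2$. The log-partition function of $\sm$ is strongly convex on bounded sets, so
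\[
0\le\sum_n\log\frac{p_{\hat\theta}(z^{(n)}_{1:T})}{p_\star(z^{(n)}_{1:T})}\le\norm M\norm{v(\hat\theta)}-c\sum_nS_T^{(n)}(\hat\theta)\le\norm M\norm{v(\hat\theta)}-\frac{cm}{2\Lambda}\norm{v(\hat\theta)}^2.
\]
Thus $\norm{v(\hat\theta)}\lesssim\norm M/m$.
\end{proof}

\subsection{Preliminary Results for Theorem~\ref{thm:main}}

Four further results let us verify the hypotheses of Proposition~\ref{prop:hilbert}. They are proved in Appendices~\ref{app:expansion}, \ref{app:diffusive} and~\ref{app:cartan}. The first is deterministic. It shows that one more average isolates a single token and a single frequency.

\begin{prop}[Averaging]\label{prop:average}
For every string, $y\in[K]$, $\nu,\nu'\in\Gamma$ and $1\le j\le L$,
\[
\frac1t\sum_{s\le t}e^{-i\nu s}\ind\{z_s=y\}\,U_s^{\nu',j}=\ind\{\nu=\nu'\}\,\pi_yV_t^{\nu,j+1}+O\big(w(\nu)w(\nu')\e_t^{4/3}\big).
\]
\end{prop}

The next two bound the fluctuations of the context from above and from below.

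\begin{prop}[Fluctuations]\label{prop:fluct}
Under any law that is diffusive around $\pi$, for all $\nu\in\Gamma$, $1\le j\le L+1$ and $\theta\in\Theta$,
\[
\norm{U_t^{\nu,j}}_{\psi_2}+\norm{\e_t^{4/3}}_{\psi_2}+\norm{f_\theta(z_{1:t})-F_\theta(z_t)}_{\psi_2}\lesssim t^{-1/2},\qquad\Big\|\sum_{t\ge1}\e_t^{8/3}\Big\|_{\psi_1}\lesssim1.
\]
The constants depend on the law only through $\sigma$.
\end{prop}

\begin{prop}[Excitation]\label{prop:excite}
If $\theta_\star$ is diffusive around $\pi$, then $\pi$ has positive entries. Moreover, there is $t_0$ such that for all $t\ge t_0$, $\nu\in\Gamma$ and $b_1,\dots,b_L\in\bbC^K_0$,
\[
\E\Big|\sum_{j=1}^Lb_j^\T V_t^{\nu,j+1}\Big|^2\gtrsim\frac1t\sum_{j=1}^L\norm{b_j}^2.
\]
\end{prop}

The last is the classical fact that replaces identifiability. It lets us bound $\Delta R$ by differences between the two models, even when $\norm{\theta-\theta_\star}$ is much larger.

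\begin{prop}[{cf.~\cite[Chapter II.D]{gunning}}]\label{prop:cartan}
Let $\calG$ be a nonempty family of bounded holomorphic functions on a bounded open set $\Omega\subset\bbC^d$, and let $\mathcal K\subset\Omega$ be compact. There are a finite set $\calG_0\subseteq\calG$ and a constant $C$ such that every $g$ in the closed span of $\calG$ in $L^2(\Omega)$ satisfies
\[
|g(\theta)|\le C\norm g_{L^2(\Omega)}\max_{g_0\in\calG_0}|g_0(\theta)|\qquad\text{for all }\theta\in\mathcal K.
\]
\end{prop}

\subsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:fisher}}

Write $D=D(\theta,\theta_\star)$ and $\varrho=\norm{\Delta F}+\norm{\Delta B}+D$, so that $\varrho\lesssim d_T(\theta)$. We use throughout that $\sum_{\nu\in\Gamma}w(\nu)e^{-c|\nu|}<\infty$ for every $c>0$.

\paragraph{Step 1: Finite generation.}
We apply Proposition~\ref{prop:cartan} three times. First take the coordinates of all the functions $f_\theta(z_{1:t})-f_{\theta'}(z_{1:t})$ on $\calU\times\calU$. They are uniformly bounded, so there is $n_0\ge2$ such that
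\begin{equation}\label{eq:short}
D(\theta,\theta')\lesssim\max_{t\le n_0}\max_{z_{1:t}}\norm{f_\theta(z_{1:t})-f_{\theta'}(z_{1:t})}\qquad(\theta,\theta'\in\Theta).
\end{equation}
Next take the entries of all the $\Delta B^{\nu,j}(y)$ on $\calU$. There is a finite set $\Gamma_0\subseteq\Gamma$ such that on $\Theta$,
\begin{equation}\label{eq:B}
\norm{\Delta B^{\nu,j}(y)}\lesssim e^{-\gamma|\nu|}\norm{\Delta B},\qquad\norm{\Delta B}\lesssim\max_{\nu\in\Gamma_0}\max_{j,y}\norm{\Delta B^{\nu,j}(y)}.
\end{equation}
Finally, let $\calH_0$ be the closed span in $L^2(\calU)$ of the entries of $\Delta F$, $\Delta B$ and all the $\Delta f(z_{1:t})$. For $\theta\in\Theta$, the evaluation functional $\mathrm{ev}_\theta\in\calH_0^*$ has norm $O(\varrho)$. The series in~\eqref{eq:expansion} converges uniformly on $\calU$. Hence each coordinate of $\Delta R(z_{1:t})$ belongs to $\calH_0$, with norm $O(\e_t^{4/3})$. In particular,
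\begin{equation}\label{eq:R}
\norm{\Delta R(z_{1:t})}\lesssim\varrho\,\e_t^{4/3}\qquad(\theta\in\Theta).
\end{equation}

\paragraph{Step 2: Linear representation.}
Let $\calH$ be the direct sum of $\bbC^{K(K-1)}$, an $\ell_2$ space of matrices indexed by $(\nu,j,y)$, and $\calH_0^*$. Define
\begin{align*}
v(\theta)&=\Big(\sqrt T\,\Delta F,\ \ \big(\sqrt{\log T}\,e^{\gamma|\nu|/2}\Delta B^{\nu,j}(y)\big)_{\nu,j,y},\ \ \mathrm{ev}_\theta\Big),\\
\Psi_t(v_1,v_2,v_3)&=\frac{v_1(z_t)}{\sqrt T}+\sum_{\nu,j}\frac{e^{-\gamma|\nu|/2}}{\sqrt{\log T}}\,v_2^{\nu,j}(z_t)\,U_t^{\nu,j}+v_3\big(\Delta R(z_{1:t})\big),
\end{align*}
where $v_3$ acts on each coordinate. Hypothesis (i) of Proposition~\ref{prop:hilbert} is the expansion~\eqref{eq:expansion}. Step 1 gives $\norm{v(\theta)}\lesssim d_T(\theta)$. We also have
\[
\norm{\Psi_t}_{\mathrm{HS}}^2\lesssim\frac1T+\frac1{\log T}\sum_{\nu,j}e^{-\gamma|\nu|}\norm{U_t^{\nu,j}}^2+\e_t^{8/3}.
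\]
This is bounded by~\eqref{eq:basic}. By Proposition~\ref{prop:fluct} and $\sum_{t<T}1/t\lesssim\log T$, its sum over $t<T$ has bounded $\psi_1$ norm. So hypothesis (ii) holds with a constant independent of $T$. For (iii) it suffices to prove
\begin{equation}\label{eq:goal}
d_T(\theta)^2\lesssim\E S_T(\theta).
\end{equation}

\paragraph{Step 3: Short prompts and the bigram term.}
Every string of length at most $n_0$ has probability bounded below. By~\eqref{eq:short},
\begin{equation}\label{eq:low1}
D^2\lesssim\E S_T\qquad(T>n_0).
\end{equation}
By~\eqref{eq:B}, \eqref{eq:R} and Proposition~\ref{prop:fluct}, $\E\norm{\Delta f(z_{1:t})-\Delta F(z_t)}^2\lesssim\varrho^2/t$. Every token has probability bounded below at every time, so $\E\norm{\Delta F(z_t)}^2\gtrsim\norm{\Delta F}^2$. Summing over $T/2\le t<T$ gives
\begin{equation}\label{eq:low2}
T\norm{\Delta F}^2\lesssim\E S_T+\varrho^2.
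\end{equation}

\paragraph{Step 4: The linear response term.}
By~\eqref{eq:B}, we can choose $\nu\in\Gamma_0$, a token $y$ and an output coordinate for which the corresponding rows $b_j^\T$ of $\Delta B^{\nu,j}(y)$, with $b_j\in\bbC_0^K$, satisfy $\sum_j\norm{b_j}^2\gtrsim\norm{\Delta B}^2$. Define
\[
Y_t=\frac1t\sum_{s\le t}e^{-i\nu s}\ind\{z_s=y\}\big(\Delta f(z_{1:s})-\Delta F(y)\big).
\]
Hardy's inequality states that taking running averages multiplies the squared $\ell_2$ norm of a sequence by at most $4$. It gives
\[
\sum_{t<T}\norm{Y_t}^2\le8S_T+8T\norm{\Delta F}^2.
\]
On the other hand, insert~\eqref{eq:expansion} into $Y_t$. Proposition~\ref{prop:average}, together with \eqref{eq:basic}, \eqref{eq:B} and~\eqref{eq:R}, gives
\[
Y_t=\pi_y\sum_j\Delta B^{\nu,j}(y)V_t^{\nu,j+1}+O(\varrho\,\e_t^{4/3}).
\]
By Propositions~\ref{prop:fluct} and~\ref{prop:excite}, $\E\sum_{t<T}\norm{Y_t}^2\ge c\norm{\Delta B}^2\log(T/t_0)-C\varrho^2$. Comparing the two bounds and using~\eqref{eq:low2}, we obtain
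\begin{equation}\label{eq:low3}
\log T\,\norm{\Delta B}^2\lesssim\E S_T+\varrho^2.
\end{equation}

\paragraph{Step 5: Final result.}
Together, \eqref{eq:low1}--\eqref{eq:low3} give
\[
d_T^2\le C\,\E S_T+C\big(\norm{\Delta F}^2+\norm{\Delta B}^2\big).
\]
There is a constant $T_1>n_0$ such that the last term is at most $d_T^2/2$ for $T\ge T_1$. This proves~\eqref{eq:goal} for $T\ge T_1$. For $n_0<T\le T_1$ we then have
\begin{equation}\label{eq:smallT}
d_T^2\le d_{T_1}^2\lesssim\E S_{T_1}\le T_1D^2\lesssim\E S_T.
\end{equation}
So~\eqref{eq:goal} holds for all $T>n_0$. Proposition~\ref{prop:hilbert} applies, and $\norm{v(\theta)}^2\asymp\E S_T\asymp d_T(\theta)^2$. This proves (a) and (b). Part (c) follows from (a), the additivity of KL and Pinsker's inequality.\qed

\begin{proof}[Proof of Corollary~\ref{cor:fisher}]
Take $\theta=\theta_\star+hu$ in $\E S_T\asymp d_T^2$, and use~\eqref{eq:short} to replace $D^2$ by a finite sum. Divide by $h^2$ and let $h\to0$; Cauchy's estimate dominates the sum over $\nu$. Since $u^\T\calI_T(\theta_\star)u\asymp\E\sum_{t<T}\norm{\partial_uf(z_{1:t})}^2$, we get
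\begin{equation}\label{eq:fisher}
u^\T\calI_T(\theta_\star)u\asymp T\norm{\partial_uF}^2+\log T\,\norm{\partial_uB}^2+\sum_{t\le n_0}\sum_{z_{1:t}}\norm{\partial_uf(z_{1:t})}^2.
\end{equation}
By~\eqref{eq:short}, the last quadratic form has rank $r_2$. By~\eqref{eq:smallT}, its kernel is contained in the kernels of the other two. The Courant--Fischer theorem now gives the eigenvalues. The bounds on the ranks count the entries of $F$, and the entries of $B$, which are real when $\omega=0$.
\end{proof}

\section{Case Studies}\label{sec:cases}

\subsection{A Single Softmax Head}

Consider one head without positional encoding that assigns value $\theta_2$ and score $\theta_3$ to token $1$, and zero value and score to the other tokens. Its output, plus a bias $\theta_1$, is the first logit. The other logits are zero. If $u_t$ is the frequency of token $1$ in $z_{1:t}$, the first logit is
\begin{equation}\label{eq:head}
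g_\theta(u_t)=\theta_1+\theta_2\,h(\theta_3,u_t),\qquad h(\theta_3,u)=\frac{e^{\theta_3}u}{e^{\theta_3}u+1-u},\qquad\theta\in[-1,1]^3.
\end{equation}
Fix an interior diffusive $\theta_\star$ with $\theta_{\star,2}\ne0$ and $h(\theta_{\star,3},\pi_1)\ne1/2$. For example, $\theta_\star=(0,\beta,-1/2)$ qualifies for small $\beta>0$, by Theorem~\ref{thm:criterion}(b) and because $\pi_1\to1/K$ as $\beta\to0$.

\begin{thm}\label{thm:head}
Let $m\ge1$ and $T>n_0$.
\begin{enumerate}[label=\textbf{(\alph*).}]
\item In the model~\eqref{eq:head}, the eigenvalues of $\calI_T(\theta_\star)$ are of orders $T$, $\log T$ and $1$.
\item For every model satisfying Assumption~\ref{ass} that contains~\eqref{eq:head} as a submodel, and with $n_0$ taken for that model,
\[
\inf_{\tilde\theta}\sup_{\theta\in\Theta}\E_\theta D(\tilde\theta,\theta)^2\asymp\frac1m,
\]
where the infimum is over all estimators.
\item In the model~\eqref{eq:head}, suppose that an estimator satisfies
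\[
\Pr_\theta\big((\tilde\theta-\theta)^\T\calI_T(\theta)(\tilde\theta-\theta)\le x/m\big)\ge0.9
\]
for all $\theta$ in a fixed neighborhood of $\theta_\star$. Then $x\gtrsim\min\{m,T/m\}$.
\end{enumerate}
\end{thm}

The supremum in (b) is over all parameters, diffusive or not. In the worst case, therefore, discarding all but the first $n_0+1$ tokens of each trajectory costs only a constant factor.

\paragraph{Comparison to existing results.}
The guarantees of~\cite{source} have the form in (c), with $x$ logarithmic in $mT$. For non-concave likelihoods they require $m\gtrsim T$ up to logarithms, and the authors suggest that this requirement can generally be weakened. By (c), it cannot be weakened for all such models, whichever estimator is used. This does not rule out an improvement for models whose information is linear in every direction.

The threshold $m\asymp T$ is sharp in this example. The values $g_\theta(0)$, $g_\theta(1)$ and $g_\theta(1/2)$ show that $\norm{\theta-\theta_\star}\lesssim D(\theta,\theta_\star)$. By~\eqref{eq:fisher} and Taylor's theorem, the Fisher-weighted squared error of the MLE is then $O(d_T(\hat\theta)^2+Td_T(\hat\theta)^4)$. At constant confidence this is $O(1/m)$ once $m\gtrsim T$.

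\begin{proof}[Proof of Theorem~\ref{thm:head}]
\textbf{(a).} Here~\eqref{eq:expansion} is the Taylor expansion of $g_\theta$ at $\pi_1$. With $h=h(\theta_3,\pi_1)$, we may identify $F_\theta$ and $B_\theta$ with the scalars
\[
F(\theta)=\theta_1+\theta_2h,\qquad B(\theta)=\frac{\theta_2h(1-h)}{\pi_1(1-\pi_1)}.
\]
So $r_0=1$ and $r_1=2$. The map $\theta\mapsto(g_\theta(0),g_\theta(1),g_\theta(1/2))$ has an invertible Jacobian when $\theta_2\ne0$, so $r_2=3$. Now apply Corollary~\ref{cor:fisher}.

\textbf{(b).} Put $h_s=h(\theta_{\star,3}+s,\pi_1)$ and $k=\theta_{\star,2}h_0(1-h_0)\ne0$. For small $s$, define
\[
\theta(s)=\Big(F(\theta_\star)-\frac k{1-h_s},\ \frac k{h_s(1-h_s)},\ \theta_{\star,3}+s\Big).
\]
Then $\theta(0)=\theta_\star$, and both $F$ and $B$ are constant along this curve. Hence $d_T(\theta(s))=D(\theta(s),\theta_\star)\asymp|s|$ for all $T$. Take $s_m=c_1/\sqrt m$ with $c_1$ small. By Theorem~\ref{thm:main}(c), the laws of the data under $\theta(\pm s_m)$ are within total variation $1/10$ of the law under $\theta_\star$. Le Cam's two-point argument gives the lower bound.

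For the upper bound, choose $\tilde\theta$ so that its law of $z_{1:n_0+1}$ is closest in $\ell_2$ to the empirical law of these prefixes. The expected squared $\ell_2$ error is at most $4/m$. All prefix probabilities are bounded below on $\Theta$, so the logits on prompts of length at most $n_0$ are Lipschitz functions of this law. Now use~\eqref{eq:short}.

\textbf{(c).} Let $\theta$ be one of $\theta(0),\theta(\pm s_m)$. Under $p_\star$, the sum $\sum_{T/2\le t<T}(u_t-\pi_1)^2$ has bounded mean. By Markov's inequality and the total variation bound, it is at most $C$ with probability at least $1/2$ under $p_\theta$. Since $\nabla_\theta g_\theta(u)$ is Lipschitz in $u$, for all $v\in\R^3$ we have
\[
v^\T\calI_T(\theta)v\ge cT\langle\nabla F(\theta),v\rangle^2-C\norm v^2.
\]
The Jacobian in (a) also shows that $v^\T\calI_T(\theta)v\ge v^\T\calI_3(\theta)v\gtrsim\norm v^2$. Therefore
\begin{equation}\label{eq:slab}
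v^\T\calI_T(\theta)v\gtrsim T\langle\nabla F(\theta),v\rangle^2+\norm v^2.
\end{equation}
Under $p_\star^{\otimes m}$, the events in the hypothesis for the three values of $\theta$ have probabilities at least $0.9$, $0.8$ and $0.8$. So some point $\vartheta$ lies in all three ellipsoids. Set $\chi(s)=\langle\nabla F(\theta(s)),\vartheta-\theta(s)\rangle$. By~\eqref{eq:slab},
\[
|\chi(0)|+|\chi(s_m)|+|\chi(-s_m)|\lesssim\sqrt{x/(mT)},\qquad\norm{\vartheta-\theta_\star}^2\lesssim x/m.
\]
Along the curve, $\langle\nabla F,\theta'\rangle=0$, $h_s'=h_s(1-h_s)$ and $\theta_2'=-\theta_2(1-2h_s)$. Hence
\[
\chi''(s)=-\theta'(s)^\T\nabla^2F(\theta(s))\,\theta'(s)+O(\norm{\vartheta-\theta(s)})=k(1-2h_s)+O(\norm{\vartheta-\theta(s)}).
\]
Suppose $x\le c_2m$. If $c_1$ and $c_2$ are small, then $\chi''$ is bounded away from zero on $[-s_m,s_m]$. It follows that
\[
1/m\lesssim|\chi(s_m)-2\chi(0)+\chi(-s_m)|\lesssim\sqrt{x/(mT)},
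\]
which gives $x\gtrsim T/m$.
\end{proof}

\subsection{The Role of Depth}

The rank bounds in Corollary~\ref{cor:fisher} are attained within the class~\eqref{eq:model}. Let $L$ layers of uniform attention compute and store the iterated averages $\mu_t^j=\pi+U_t^{0,j}$ of $e_{z_t}$, for $1\le j\le L$. Let the logits be polynomials of degree at most $d\ge1$ in $(\mu_t^1,\dots,\mu_t^L)$, with a separate polynomial for each value of $z_t$, and let $\theta$ list the coefficients. Every small $\theta_\star$ is diffusive by Theorem~\ref{thm:criterion}(b).

Here $F_\theta$ and $B_\theta$ are the values and first derivatives of the polynomials at $(\pi,\dots,\pi)$. These can be varied freely, so $r_0=K(K-1)$ and $r_1-r_0=LK(K-1)^2$. Meanwhile $r_2\ge d+1$, because a polynomial in the frequency of token $1$ is determined by its values on prompts. Each added layer thus contributes $K(K-1)^2$ directions with information of order $\log T$. A more expressive readout contributes only directions with bounded information. The log-likelihood of this model is concave, so the three scales are not caused by non-concavity.

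\section{Conclusion}\label{sec:conclusion}

We determined how the Hellinger geometry of a diffusive transformer depends on the trajectory length, and showed that maximum likelihood attains the three resulting rates simultaneously. Several questions remain open.
\begin{enumerate}[label=(\alph*)]
\item \textit{Stronger feedback:} For $1/2<\alpha<1$, the elephant random walk~\cite{bercu} suggests that fractional powers of $T$ replace $\log T$. In this range we have only the upper bound of Remark~\ref{rmk:outside}.
\item \textit{Explicit constants:} Proposition~\ref{prop:cartan} is not effective. We therefore cannot say at which lengths the three scales separate for networks of practical size.
\item \textit{Other architectures:} Assumption~\ref{ass} excludes ReLU activations, sliding windows, and attention scores that grow with the context length. The last two let individual earlier tokens retain their influence, and could enlarge the part of the model that is learned at the rate $1/(mT)$.
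\end{enumerate}

\appendix

\section{The Long-Context Expansion}\label{app:expansion}

Assumption~\ref{ass}(b) gives
\begin{equation}\label{eq:geom}
\Big|\sum_{s\in I}e^{i\nu s}\Big|\lesssim w(\nu)\qquad\text{for all intervals $I$ and all }\nu\in\Gamma\setminus\{0\}.
\end{equation}
Note also that $w(\nu'-\nu)\le w(\nu)w(\nu')$.

\begin{proof}[Proof of Proposition~\ref{prop:average}]
Write $N=N_t$ and $V_s=V_s^{\nu',j}$. The error term equals $t^{-1}\sum_{s\le t}g_sV_s$, where
\[
g_s=e^{i(\nu'-\nu)s}\ind\{z_s=y\}-\ind\{\nu=\nu'\}\pi_y=e^{i(\nu'-\nu)s}\big(\xi_s(y)+\ind\{\nu\ne\nu'\}\pi_y\big).
\]
We have $|g_s|\le1$. By~\eqref{eq:geom}, $|\sum_{s\in I}g_s|\lesssim w(\nu)w(\nu')\sqrt{N|I|}$ for $I\subseteq[1,t]$.

We claim that if $s\le s'\le t$ and $s'-s\le h$, then
\begin{equation}\label{eq:modulus}
\norm{V_{s'}-V_s}\lesssim\sqrt{N/s}\,(h/s)^{1/4}.
\end{equation}
For $h>s$ this follows from~\eqref{eq:basic}, so let $h\le s$. If $j=1$, then
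\[
V_{s'}-V_s=\frac{\Xi_{(s,s']}(\nu')}{s'}-\frac{s'-s}{s'}V_s=O\big(\sqrt{Nh}/s\big).
\]
If $j\ge2$, each increment $V_{r+1}-V_r=(V_{r+1}^{\nu',j-1}-V_r)/(r+1)$ with $s\le r<s'$ is $O(\sqrt Ns^{-3/2})$. Both bounds imply~\eqref{eq:modulus}.

Take $h=\lceil t\e_t^{4/3}\rceil$. By~\eqref{eq:basic}, $h\asymp t\e_t^{4/3}$ and $h\le2t$. Split $[1,t]$ into consecutive blocks with right endpoints $s_k=\min\{kh,t\}$, and replace $V_s$ by $V_{s_k}$ on the $k$th block. By~\eqref{eq:modulus}, this changes the average by $O(\e_t(h/t)^{1/4})=O(\e_t^{4/3})$. The new average is at most a constant times
\[
\frac{w(\nu)w(\nu')}t\sum_k\sqrt{Nh}\sqrt{N/s_k}\lesssim w(\nu)w(\nu')\frac N{\sqrt{th}}\lesssim w(\nu)w(\nu')\e_t^{4/3}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:expansion}]
\textbf{Complex extension.} For some $r>0$, the maps $E,\kappa^l,\Phi^l$ extend holomorphically, with bounded derivatives up to order two, when each argument ranges over the complex $r$-neighborhood of its domain. The Fourier coefficients of $\kappa^l$ in its last argument then decay exponentially. Grouping them by frequency gives, for integers $n$,
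\[
\kappa_\theta^l(x,x',n\omega)=\sum_{\nu\in\Gamma}\kappa^l_{\theta,\nu}(x,x')e^{i\nu n}.
\]
For some $\gamma>0$, the function $\kappa^l_{\theta,\nu}$ and its first two derivatives are $O(e^{-\gamma|\nu|})$. Define
\[
\bar x^0(z)=E_\theta(z),\qquad\bar a^l(z)=\sum_y\pi_y\kappa^l_{\theta,0}\big(\bar x^{l-1}(z),\bar x^{l-1}(y)\big),\qquad\bar x^l(z)=\Phi_\theta^l\big(\bar x^{l-1}(z),\bar a^l(z)\big),
\]
and set $F_\theta=\bar x^L$. The function $\kappa^l_{\theta,0}$ is the limit of the averages of $\kappa_\theta^l(\cdot,\cdot,n\omega)$ over $n$. By convexity, for $\theta\in\Theta$ the barred states lie in $\mathsf A_l$ and $\mathsf X_l$, as do the unbarred ones. They are continuous in $\pi$.

Suppose that $\theta\in\bbC^p$ is within $r'$ of some $\theta_0\in\Theta$. Averaging does not increase Lipschitz constants. So by induction on $l$, every barred and unbarred state is within $Cr'$ of its value at $\theta_0$, uniformly over strings and $\pi$, as long as $Cr'<r$. Fix such an $r'<r$, and let $\calU$ be the complex $r'$-neighborhood of $\Theta$. For $\theta\in\calU$, all states are holomorphic in $\theta$ and lie in the $r$-neighborhoods of $\mathsf A_l$ and $\mathsf X_l$. These neighborhoods are convex, so Taylor's theorem applies in them.

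\textbf{Induction on the layer.} We show that
\begin{equation}\label{eq:induct}
x_t^l=\bar x^l(z_t)+\sum_{\nu\in\Gamma}\sum_{j=1}^lb_l^{\nu,j}(z_t)U_t^{\nu,j}+O(\e_t^{4/3}),
\end{equation}
with coefficients $b_l^{\nu,j}=O(e^{-\gamma|\nu|})$ that are holomorphic in $\theta$. This is trivial for $l=0$. Assume it for $l-1$, and put $\delta_s=x_s^{l-1}-\bar x^{l-1}(z_s)$, which is $O(\e_s)$. Write $\kappa_\nu[z,y]$ for $\kappa^l_{\theta,\nu}(\bar x^{l-1}(z),\bar x^{l-1}(y))$, and similarly for the partial derivatives. By Taylor's theorem, $\e_s^2\lesssim\e_s^{4/3}$ and~\eqref{eq:basic},
\[
a_t^l=\sum_{\nu,y}\frac1t\sum_{s\le t}e^{i\nu(t-s)}\ind\{z_s=y\}\Big(\kappa_\nu[z_t,y]+\partial_1\kappa_\nu[z_t,y]\delta_t+\partial_2\kappa_\nu[z_t,y]\delta_s\Big)+O(\e_t^{4/3}).
\]
For the first two terms, \eqref{eq:geom} gives
\[
\frac1t\sum_{s\le t}e^{i\nu(t-s)}\ind\{z_s=y\}=\ind\{\nu=0\}\pi_y+U_t^{\nu,1}(y)+O(w(\nu)/t).
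\]
For the third, the induction hypothesis and Proposition~\ref{prop:average} give
\[
\frac1t\sum_{s\le t}e^{i\nu(t-s)}\ind\{z_s=y\}\delta_s=\pi_y\sum_{j<l}b_{l-1}^{\nu,j}(y)U_t^{\nu,j+1}+O(w(\nu)\e_t^{4/3}).
\]
The errors are summable over $\nu$ against $e^{-\gamma|\nu|}$. Therefore
\begin{align*}
a_t^l-\bar a^l(z_t)={}&\sum_{\nu,y}\kappa_\nu[z_t,y]\,U_t^{\nu,1}(y)+\sum_y\pi_y\partial_1\kappa_0[z_t,y]\sum_{\nu}\sum_{j<l}b_{l-1}^{\nu,j}(z_t)U_t^{\nu,j}\\
&+\sum_{\nu,y}\pi_y\partial_2\kappa_\nu[z_t,y]\sum_{j<l}b_{l-1}^{\nu,j}(y)U_t^{\nu,j+1}+O(\e_t^{4/3}).
\end{align*}
The sums on the right have the form required in~\eqref{eq:induct}. Expanding $\Phi^l_\theta$ to first order at $(\bar x^{l-1}(z_t),\bar a^l(z_t))$ adds an error $O(\e_t^2)$ and defines $b_l^{\nu,j}$. This proves~\eqref{eq:induct}. Take $B_\theta^{\nu,j}=b_L^{\nu,j}$. The remainder is holomorphic because the series converges uniformly.
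\end{proof}

\section{Results on Diffusive Laws}\label{app:diffusive}

\begin{proof}[Proof of Proposition~\ref{prop:fluct}]
The bound on $U_t^{\nu,1}$ is part of Definition~\ref{def:diffusive}. The bound for larger $j$ follows from $t^{-1}\sum_{s\le t}s^{-1/2}\le2t^{-1/2}$.

For $I\subseteq[1,t]$, the map $\nu\mapsto\Xi_I(\nu)$ is $\sqrt2t^2$-Lipschitz. The set $\Gamma\subseteq[0,2\pi)$ contains a $t^{-2}$-net of itself with $O(t^2)$ points, and there are at most $t^2$ intervals. A union bound gives $\Pr(N_t>x)\lesssim t^4e^{-cx}$. A second union bound, over $t$, gives a random variable $N_*\ge1$ such that
\begin{equation}\label{eq:Nstar}
N_t\le N_*+C\log t\quad\text{for all }t,\qquad\norm{N_*}_{\psi_1}\lesssim1.
\end{equation}
Since $\e_t^2\le2$, this implies
\begin{equation}\label{eq:epsbound}
\e_t^{8/3}\lesssim\min\{1,N_*/t\}^{4/3}+(\log t/t)^{4/3}.
\end{equation}
The right side is $O(N_*/t)$, and its sum over $t$ is $O(N_*)$. This proves both claims about $\e_t$. The bound on $f_\theta-F_\theta$ now follows from Proposition~\ref{prop:expansion}.
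\end{proof}

We next record two facts used in the remaining proofs. Recall that $P$ has rows $\sm(F_{\theta_\star}(y))$. For an arbitrary law on $[K]^{\mathbb N}$, let $q_s$ be the conditional law of $z_{s+1}$ given $z_{1:s}$, and put
\[
r_s=q_s-P^\T e_{z_s},\qquad\eta_s=e_{z_{s+1}}-q_s,\qquad M_I(\nu)=\sum_{s\in I}e^{-i\nu s}\eta_s.
\]
The Azuma--Hoeffding inequality gives $\norm{M_I(\nu)}_{\psi_2}\lesssim\sqrt{|I|}$.

\begin{prop}\label{prop:resolvent}
\begin{enumerate}[label=(\alph*)]
\item If $\e_t\to0$ in probability under $\theta_\star$, then $P^\T\pi=\pi$.
\item If $P^\T\pi=\pi$, then for every law, every interval $I$ and every $\nu\in\Gamma$,
\begin{equation}\label{eq:resolvent}
\Xi_I(\nu)=G_\nu\Big(M_I(\nu)+\sum_{s\in I}e^{-i\nu s}r_s\Big)+O(1).
\end{equation}
In particular, if $\norm{r_s}_{\psi_2}\le\Lambda/\sqrt s$ for all $s$, then the law is diffusive around $\pi$ with $\sigma\lesssim1+\Lambda$.
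\end{enumerate}
\end{prop}

\begin{proof}
We have $\xi_{s+1}=P^\T\xi_s+(P^\T\pi-\pi)+r_s+\eta_s$. Under $\theta_\star$, Proposition~\ref{prop:expansion} gives $\norm{r_s}\lesssim\e_s$. Averaging over $s\le t$, taking expectations and letting $t\to\infty$ proves (a). For (b), multiply by $e^{-i\nu s}$ and sum over $I$. The left side becomes $e^{i\nu}\Xi_I(\nu)+O(1)$, which gives~\eqref{eq:resolvent}. The last claim uses $\sum_{s\in I}s^{-1/2}\le2\sqrt{|I|}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:excite}]
By Propositions~\ref{prop:fluct} and~\ref{prop:resolvent}(a), $P^\T\pi=\pi$, so $\pi$ has positive entries. Normalize $\sum_j\norm{b_j}^2=1$, and set $X=\sqrt t\sum_jb_j^\T V_t^{\nu,j+1}$. We construct a law at bounded KL divergence from the true one under which $\E|X|$ is bounded below.

\textbf{The weights.} Unfolding the averages gives $X=t^{-1/2}\sum_{s\le t}a_s^\T\xi_s$, where
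\[
a_s=e^{-i\nu s}\sum_{j=1}^Lc_j(t,s)b_j,\qquad c_j(t,s)=\sum_{s\le s_1\le\dots\le s_j\le t}\frac1{s_1\cdots s_j}.
\]
Let $n=\lceil t/2\rceil$. For $n<s\le t$ we have $c_j(t,s)=\log^j(t/s)/j!+O(1/t)$. So $\norm{a_s}\lesssim1$ in this range, and
\[
\frac1t\sum_{n<s\le t}\norm{a_s}^2=\int_{1/2}^1\Big\|\sum_j\frac{\log^j(1/x)}{j!}b_j\Big\|^2\,\mathrm dx+O(1/t).
\]
The powers of the logarithm are linearly independent, so the integral is bounded below uniformly in $b$. After multiplying $b$ by $i$ if necessary, we have $\sum_{n<s\le t}\norm{\operatorname{Re}a_s}^2\ge c_0t$ for large $t$.

\textbf{The change of measure.} Put $u_n=0$ and $u_s=t^{-1/2}\operatorname{Re}a_s$ for $n<s\le t$. Define two laws $Q^\pm$ as follows. They generate $z_{1:n}$ as $\theta_\star$ does. Afterwards they use
\[
q_s=P^\T e_{z_s}\pm(u_{s+1}-P^\T u_s)\quad(n\le s<t),\qquad q_s=P^\T e_{z_s}\quad(s\ge t).
\]
These are probability vectors for large $t$, because the perturbations sum to zero and are $O(t^{-1/2})$. By induction, $\E_{Q^+}\xi_s-\E_{Q^-}\xi_s=2u_s$ for $n\le s\le t$. Hence $\E_{Q^+}\operatorname{Re}X-\E_{Q^-}\operatorname{Re}X\ge2c_0$. One of the two laws, call it $Q$, therefore satisfies $\E_Q|X|\ge c_0$.

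Under $Q$ we have $\norm{r_s}_{\psi_2}\lesssim s^{-1/2}$ for all $s$. For $s<n$ this is Proposition~\ref{prop:fluct} applied to $\theta_\star$, and for $s\ge n$ it holds by construction. By Proposition~\ref{prop:resolvent}(b), $Q$ is diffusive with a constant independent of $t$, $\nu$ and $b$. Applying Proposition~\ref{prop:fluct} to $Q$ gives $\E_Q\norm{f_{\theta_\star}(z_{1:s})-F_{\theta_\star}(z_s)}^2\lesssim1/s$. The conditional probabilities under $\theta_\star$ are bounded below. So the KL divergence from the law of $z_{1:t}$ under $Q$ to its law under $\theta_\star$ is at most
\[
C\sum_{n\le s<t}\E_Q\norm{q_s-\sm(f_{\theta_\star}(z_{1:s}))}^2\le C_0.
\]

\textbf{Conclusion.} The variational formula for KL gives $\lambda c_0\le C_0+\log\E e^{\lambda|X|}$ for all $\lambda>0$. With $\lambda=(C_0+1)/c_0$ we get
\[
e-1\le\E[e^{\lambda|X|}-1]\le\lambda\,(\E|X|^2)^{1/2}(\E e^{2\lambda|X|})^{1/2}.
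\]
The last factor is bounded, since $\norm X_{\psi_2}\lesssim1$ by Proposition~\ref{prop:fluct}. Thus $\E|X|^2\gtrsim1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:criterion}}\label{app:criterion}

We use the notation of Appendix~\ref{app:diffusive} for the law generated by $\theta_\star$. Define $\tilde N_t$ like $N_t$, with $M_I$ in place of $\Xi_I$. The argument for~\eqref{eq:Nstar} applies equally to $\tilde N_t$.

If $\theta_\star$ is diffusive, then~\eqref{eq:Nstar} implies condition (i). To prove (a), we may therefore assume (i) and show that diffusivity is equivalent to $\alpha<1/2$. By Proposition~\ref{prop:resolvent}(a), $P^\T\pi=\pi$.

\paragraph{Linearized dynamics.}
Proposition~\ref{prop:expansion} gives
\begin{equation}\label{eq:rs}
r_s=\sum_{\nu,j}J(z_s)B_{\theta_\star}^{\nu,j}(z_s)U_s^{\nu,j}+O(\e_s^{4/3}).
\end{equation}
Insert this into~\eqref{eq:resolvent} with $I=[1,t]$, and apply Proposition~\ref{prop:average}. We obtain
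\[
V_t^{\nu,1}=\sum_{j=1}^LA^{\nu,j}V_t^{\nu,j+1}+g_t^\nu,\qquad g_t^\nu=\frac{G_\nu M_{[1,t]}(\nu)}t+O\big(w(\nu)\e_t^{4/3}\big).
\]
Let $\calA_\nu$ be the block companion matrix with first row $(A^{\nu,1},\dots,A^{\nu,L})$ and identity blocks just below the diagonal. Its eigenvalues are the roots that define $\alpha$. With $X_t^\nu=(V_t^{\nu,1},\dots,V_t^{\nu,L})$ and $Y_t^\nu=\sum_{s\le t}X_s^\nu$, we have
\begin{equation}\label{eq:linear}
X_t^\nu=\calA_\nu Y_t^\nu/t+(g_t^\nu,0,\dots,0).
\end{equation}

\paragraph{Sufficiency of $\alpha<1/2$.}
Fix $\bar\alpha$ with $\max\{\alpha,0\}<\bar\alpha<1/2$. The matrices $\calA_\nu$ are uniformly bounded, so their Schur forms give $\norm{x^{\calA_\nu}}\lesssim x^{\bar\alpha}$ for $x\ge1$, uniformly in $\nu$. Since $X_t^\nu$ is bounded, \eqref{eq:linear} implies
\[
Y_t^\nu=\Big(\frac{t+1}t\Big)^{\calA_\nu}Y_{t-1}^\nu+(g_t^\nu,0,\dots,0)+O(1/t).
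\]
Iterating gives $\norm{Y_t^\nu}\lesssim\sum_{s\le t}(t/s)^{\bar\alpha}(\norm{g_s^\nu}+1/s)$. Substituting into~\eqref{eq:linear} and then into~\eqref{eq:rs}, we get
\begin{equation}\label{eq:volterra}
\norm{r_t}\lesssim H_t+\frac1t\sum_{s\le t}(t/s)^{\bar\alpha}H_s,\qquad H_s:=\frac1s\sum_\nu e^{-\gamma|\nu|}\norm{M_{[1,s]}(\nu)}+\e_s^{4/3}.
\end{equation}
Because $\bar\alpha<1/2$, we have $t^{-1}\sum_{s\le t}(t/s)^{\bar\alpha}s^{-1/2}\lesssim t^{-1/2}$. A bound of order $s^{-1/2}$ on $H_s$ therefore passes to $r_s$. We use this twice, first pathwise and then in $\psi_2$ norm.

Fix $\zeta>0$, and let $\tau$ be the last time at which $\e_t>\zeta$, or $0$ if there is none. By (i), $\tau$ is sub-exponential. We have $\sqrt s\,\e_s^{4/3}=\sqrt{N_s}\,\e_s^{1/3}$. Treating $s\le\tau$ and $s>\tau$ separately gives, for $s\le t$,
\[
\sqrt s\,H_s\lesssim\sqrt{\tilde N_t}+\sqrt\tau+\zeta^{1/3}\sqrt{N_t},
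\]
with a constant independent of $\zeta$. By~\eqref{eq:volterra}, the same bound holds for $\sqrt s\norm{r_s}$. By~\eqref{eq:resolvent}, it then holds for $\sqrt{N_t}$. Choosing $\zeta$ small yields $N_t\lesssim\tilde N_t+\tau$.

Thus~\eqref{eq:Nstar} holds, and so does~\eqref{eq:epsbound}. It follows that $\norm{H_s}_{\psi_2}\lesssim s^{-1/2}$. Now~\eqref{eq:volterra} gives $\norm{r_t}_{\psi_2}\lesssim t^{-1/2}$, and $\theta_\star$ is diffusive by Proposition~\ref{prop:resolvent}(b).

\paragraph{Necessity of $\alpha<1/2$.}
Suppose that $\theta_\star$ is diffusive and $\alpha\ge1/2$. Since $A^{\nu,j}\to0$ as $|\nu|\to\infty$, some $\calA_\nu$ has an eigenvalue $\lambda$ with real part $\alpha$. Let $\ell=(\ell_1,\dots,\ell_L)$ be a corresponding left eigenvector. The companion form forces $\ell_1\ne0$. Every token has conditional probability bounded below, so the increments of the martingale $m_t=\ell_1G_\nu M_{[1,t]}(\nu)$ have variances bounded below.

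Put $y_t=\lambda\ell Y_{t-1}^\nu+m_t$. By~\eqref{eq:linear} and~\eqref{eq:Nstar},
\[
\norm{y_t-t\ell X_t^\nu}_{L^2}\lesssim1+t\norm{\e_t^{4/3}}_{L^2}\lesssim t^{2/5}.
\]
Hence $\norm{y_t}_{L^2}\lesssim\sqrt t$ by Proposition~\ref{prop:fluct}, and
\[
y_{t+1}=(1+\lambda/t)y_t+(m_{t+1}-m_t)+O_{L^2}(t^{-3/5}).
\]
Multiply by $(t+1)^{-\lambda}$, use $(t+1)^{-\lambda}(1+\lambda/t)=t^{-\lambda}(1+O(t^{-2}))$, and sum over $n\le t<n^2$. This gives
\[
n^{-2\lambda}y_{n^2}=n^{-\lambda}y_n+\sum_{n<t\le n^2}t^{-\lambda}(m_t-m_{t-1})+O_{L^2}(n^{2/5-\alpha}).
\]
The increments in the sum are orthogonal to each other and to $y_n$. Therefore
\[
\sum_{n<t\le n^2}t^{-2\alpha}\lesssim n^{2(1-2\alpha)}+n^{4/5-2\alpha}.
\]
The left side has order $\log n$ if $\alpha=1/2$, and order $n^{1-2\alpha}$ if $\alpha>1/2$. In both cases the inequality fails for large $n$. This proves (a).

\paragraph{High temperature.}
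Multiplying the logits by $\beta\le1$ multiplies $F$, $B$ and $R$ by $\beta$. The matrix $P$ depends continuously on $\pi$, so Brouwer's theorem gives a $\pi$ with $P^\T\pi=\pi$. The constants below are uniform in $\theta$, $\beta$ and $\pi$. By Proposition~\ref{prop:expansion}, $\norm{r_s}\lesssim\beta\sqrt{N_t/s}$ for $s\le t$. Then~\eqref{eq:resolvent} gives
\[
\sqrt{N_t}\lesssim\sqrt{\tilde N_t}+\beta\sqrt{N_t}.
\]
For small $\beta$ we get $N_t\lesssim\tilde N_t$, which implies (i). Also $A^{\nu,j}=O(\beta)$, so all the roots that define $\alpha$ are $O(\beta^{1/L})$, which implies (ii) for small $\beta$. Part (b) now follows from (a).\qed

\section{Proof of Proposition~\ref{prop:cartan}}\label{app:cartan}

Let $\calH_0$ be the closed span of $\calG$ in $L^2(\Omega)$. For holomorphic functions, convergence in $L^2$ implies locally uniform convergence. So the elements of $\calH_0$ are holomorphic, and their values and Taylor coefficients are continuous functionals on $\calH_0$.

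Fix $\theta_0\in\mathcal K$. The ring of holomorphic germs at $\theta_0$ is local and Noetherian; let $\mathfrak m$ be its maximal ideal. The ideal $\mathfrak a$ generated by $\calG$ is generated by finitely many $g_1,\dots,g_k\in\calG$. By Krull's intersection theorem, $\mathfrak a=\bigcap_n(\mathfrak a+\mathfrak m^n)$. Membership in $\mathfrak a+\mathfrak m^n$ is a linear condition on finitely many Taylor coefficients, so it passes to limits. Hence the germ of every $g\in\calH_0$ lies in $\mathfrak a$.

It follows that $\calH_0$ is the union over $n\ge1$ of the sets
\[
\Big\{g\in\calH_0:\ |g(\theta)|\le n\max_{j\le k}|g_j(\theta)|\ \text{ for all }\theta\in\Omega\text{ with }\norm{\theta-\theta_0}<1/n\Big\}.
\]
These sets are closed, convex and symmetric. By Baire's theorem one of them has an interior point, and so it contains a ball around $0$. By homogeneity, this proves the required inequality on a neighborhood of $\theta_0$. Finitely many such neighborhoods cover $\mathcal K$.\qed

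\end{document}
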